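\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Quasiconcave Utilities are Easy up to a Factor of $e^{1/e}$ -- if the \\
Price-Discriminating Middleman Stays Solvent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Vazirani's perfect price discrimination market, equilibria are obtained by maximizing the money-weighted geometric mean of utilities. For quasiconcave utilities the second welfare theorem fails in this market. We ask by how much it fails, if utilities are such that the middleman always recovers his costs.

For continuously differentiable, increasing, quasiconcave utilities of this kind, the worst-case loss in the geometric mean is exactly $e^{1/e}$. Given exact evaluation of utilities, the same number is the threshold for approximating the maximum: any larger factor can be achieved in polynomial time, and any smaller one is NP-hard. For individual buyers the failure is much worse. With $n$ buyers and sufficiently many goods, there can be a Pareto optimum such that, however money is distributed, every maximizer gives some buyer only an $O(\log^4 n/n)$ fraction of her utility in it. This is tight up to the logarithms, and it holds for utilities within a factor $1+o(1)$ of concave functions.
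\end{abstract}

\section{Introduction}

Quasiconcavity is the standard convexity assumption of general equilibrium theory \cite{AD}, but it is far too weak for efficient computation. Fisher equilibria are PPAD-hard already for separable, piecewise-linear, concave utilities \cite{CT,VY}. Goel and Vazirani \cite{GV} showed that this hardness disappears if goods are sold through a middleman who charges each buyer in proportion to her utility. Vazirani \cite{V} extended their model to non-separable, quasiconcave utilities. He obtained its equilibria as optimal solutions of the Eisenberg--Gale program, which maximizes the money-weighted geometric mean of utilities, also called Nash welfare.

For concave utilities, \cite{V} proves the second welfare theorem: any Pareto optimum becomes an equilibrium after a suitable redistribution of money. For quasiconcave utilities it gives a counterexample. That example has increasing returns to scale, and a buyer with increasing returns pays the middleman less than her goods cost him. This is at odds with the premise of the model, that the middleman does not sell at a loss. So it is natural to ask: {\em how badly can the second welfare theorem fail if the middleman stays solvent?}

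The answer also determines how well the program can be solved. It is stated in \cite[Section 3]{V} that the ellipsoid method solves it to any accuracy for quasiconcave utilities. However, a sum of quasiconcave functions need not be quasiconcave, and we show that the statement is false unless P $=$ NP. (The concave case is not affected.) We replace it with a tight approximation result.

\subsection{Solvency and our results}

Throughout, utilities are continuously differentiable, quasiconcave, zero at the empty bundle, and strictly increasing in the goods on which they depend. As in the welfare theorems of \cite{V}, an equilibrium allocation is a globally optimal solution of the program. Our computational results assume that utilities can be evaluated exactly in polynomial time.

To each utility function $f$ we attach its {\em gap} $\rho(f)\ge 1$, which measures how far it is from being log-concave. For a class of utilities, we show that the largest gap is exactly the worst-case factor, in the geometric mean, by which the second welfare theorem fails (Theorem \ref{thm.welfare}). Suppose also that the class allows a good to be replaced by a concave aggregate of goods, and that its largest gap is approached by efficiently computable members. Then this same number is the threshold between polynomial-time approximation and NP-hardness (Theorems \ref{thm.alg} and \ref{thm.hard}).

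The middleman always recovers his costs from a buyer precisely when she has non-increasing returns to scale. For such utilities the gap is at most $e^{1/e}\approx 1.445$, whatever the number of goods, and this is sharp (Theorem \ref{thm.gap}). Without solvency the gap is unbounded.

One may hope for a similar guarantee for each buyer separately. Under solvency, giving all $n$ buyers equal money guarantees each of them a $1/(en)$ fraction of her utility in any Pareto optimum. We show that, in the worst case, tailoring the moneys to the desired Pareto optimum improves this by at most a factor $O(\log^4 n)$ (Theorem \ref{thm.indiv}). The example needs very many goods, but its utilities are within a factor $1-1/\ln n$ of concave functions, for which the second welfare theorem holds exactly.

The quantity $\ln\rho(f)$ is the nonconvexity of $-\ln f$ in the sense of Aubin and Ekeland \cite{AE}. They, and later Udell and Boyd \cite{UB}, use it to bound the loss from convexifying a separable program. Our algorithm uses this relaxation; the additional point is that quasiconcavity lets us solve it without being given the concave envelopes. Turning the gap of a relaxation into a matching hardness result is a familiar theme under the Unique Games Conjecture \cite{Rag,KMTV}. We obtain NP-hardness by using a theorem of Guruswami and Lee \cite{GL}.

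The constant $e^{1/e}$ is familiar in the study of Nash welfare. It is the ratio of Barman, Krishnamurthy and Vaish \cite{BKV} for indivisible goods and additive valuations, where it has recently been improved \cite{Vis}. Garg, Tao and V\'egh \cite{GTV} show that it is the worst-case loss in Nash welfare of a Fisher equilibrium under concave utilities. The last step in our bound on the gap is the same elementary maximization as in \cite{BKV,GTV}. Nash welfare under non-increasing returns is also studied in \cite{Core}, in connection with the core. Finally, Theorem \ref{thm.gap} can be seen as an approximate form of the classical fact that a positive quasiconcave function with constant returns is concave; see \cite{Fr}.

\section{The Market Model}
\label{sec.model}

There are $g$ divisible goods with supply vector $s>0$, and a set $B$ of $n$ buyers. Buyer $i$ has money $m_i\ge 0$ and a utility function $f_i:\R_+^g\to\R_+$. We normalize $\sum_i m_i=1$. We call a function $f$ {\em admissible} if it is continuously differentiable and quasiconcave, $f(0)=0$, and $f$ is strictly increasing in each good of some nonempty set and independent of the other goods. All utilities in our markets are admissible; in particular, they are Case 2 functions in the terminology of \cite{V}.

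An {\em allocation} $x$ consists of bundles $x_i\ge 0$ with $\sum_i x_i\le s$. The program of \cite{V} is
\begin{equation}
\label{P}
\text{maximize}\quad \Phi(x)=\sum_{i\in B} m_i\ln f_i(x_i)\quad\text{over all allocations } x,
\end{equation}
where terms with $m_i=0$ are omitted. Let $\OPT$ be its value. We call its optimal solutions {\em equilibrium allocations}. An allocation is {\em $\alpha$-optimal} if $\Phi(x)\ge\OPT-\ln\alpha$. The program may have other KKT points, and our results do not concern those.

At an equilibrium allocation, the KKT conditions give prices $p\ge 0$ such that, whenever $m_i>0$,
\[ p_j\ \ge\ \frac{m_i}{f_i(x_i)}\cdot\frac{\partial f_i}{\partial x_{ij}}(x_i),\qquad\text{with equality if } x_{ij}>0 .\]
The middleman buys the goods at these prices. He charges buyer $i$ one dollar for every $r_i=f_i(x_i)/m_i$ units of utility. Thus he collects $m_i$ from her, and her bundle costs him
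\begin{equation}
\label{cost}
p\cdot x_i\ =\ m_i\,\frac{x_i\cdot\nabla f_i(x_i)}{f_i(x_i)} .
\end{equation}

\subsection{When is the middleman solvent?}

We call an admissible function $f$ {\em solvent} if it has non-increasing returns to scale, i.e., $f(\theta y)\ge\theta f(y)$ for all bundles $y$ and all $\theta\in[0,1]$. Every concave admissible function is solvent. The next lemma explains the name.

\begin{lemma}
\label{lem.solvent}
An admissible $f$ is solvent iff $p\cdot x_i\le m_i$ at every equilibrium of every market in which $f_i=f$ and $m_i>0$. In that case, if the middleman delivers $\theta x_i$ as $\theta$ grows from $0$ to $1$, his balance with buyer $i$ is never negative.
\end{lemma}

\begin{proof}
The derivative of $f(\theta y)/\theta$ in $\theta$ is $(\theta y\cdot\nabla f(\theta y)-f(\theta y))/\theta^2$. Hence $f$ is solvent iff $y\cdot\nabla f(y)\le f(y)$ for all $y$. By (\ref{cost}), this inequality implies $p\cdot x_i\le m_i$. Conversely, the market with a single buyer and supply $y>0$ yields the inequality at $y$, and continuity extends it to all $y\ge0$. Finally, the balance at time $\theta$ is $f(\theta x_i)/r_i-\theta\, p\cdot x_i\ge\theta(m_i-p\cdot x_i)\ge0$.
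\end{proof}

The no-loss condition in \cite[Section 2.2]{V} is stronger than $p\cdot x_i\le m_i$. It asks that $\partial f_i/\partial y_j\ge r_ip_j$ at every bundle $y\le x_i$. We do not impose it, since it can fail at the optimum of (\ref{P}) even for concave utilities. An example is one buyer with utility $\sqrt{(1+y_1)(1+y_2)}-1$ and supply $(1,1)$, at the bundle $y=(1,0)$.

\subsection{The gap of a utility function}
\label{sec.gap}

The {\em gap} of an admissible function $f$ is
\[ \rho(f)\ =\ \sup_Y\ \frac{\exp(\E\ln f(Y))}{f(\E Y)}, \]
where $Y$ ranges over random bundles that take finitely many values, all of positive utility. Thus $\rho(f)\ge1$, with equality iff $f$ is log-concave. By continuity, for every $\alpha<\rho(f)$ there are $k\ge2$ strictly positive rational bundles $y^1,\dots,y^k$, not necessarily distinct, such that
\begin{equation}
\label{witness}
\Gamma:=\Big(\prod_{c=1}^k f(y^c)\Big)^{1/k}\ >\ \alpha f(\bar y),\qquad\text{where } \bar y=\frac1k\sum_{c=1}^k y^c .
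\end{equation}

\begin{theorem}
\label{thm.gap}
Every solvent function has gap at most $e^{1/e}$. The constant cannot be improved, even for one good.
\end{theorem}

\begin{proof}
Let $V=f(Y)$ and $u=f(\E Y)>0$. Let $A$ be the event $V>u$, and let $T=\E[V\one_A]$. We claim that $T\le u$. If not, choose $\ell>u$ with $\ell\le T$ and with $\ell\le V$ on $A$. By solvency, the bundle $(\ell/V)Y$ has utility at least $\ell$ on $A$. Average these bundles using the probability density $V\one_A/T$. The result is $(\ell/T)\,\E[Y\one_A]$, and by quasiconcavity it has utility at least $\ell$. But this bundle is at most $\E Y$, whose utility is $u<\ell$. This proves the claim. Since $\ln z\le z/e$ for all $z>0$,
\[ \E\ln\frac Vu\ \le\ \E\Big[\one_A\ln\frac Vu\Big]\ \le\ \frac{T}{eu}\ \le\ \frac1e .\]

For sharpness, take a small rational $\delta>0$. Let $M(z)=1+(z-1+\delta)^2/(4\delta)$ if $|z-1|\le\delta$, and $M(z)=\max(1,z)$ otherwise. Then $M$ is continuously differentiable and nondecreasing. Also $M(z)/z$ is nonincreasing for $z>0$, because $zM'(z)\le z\le M(z)$. Therefore
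\[ f_\delta(y)\ =\ \frac{y}{y+\delta}\,M(y+\delta) \]
is admissible and solvent. For each $y>0$ it tends to $\max(1,y)$ as $\delta\to0$. Let $Y$ equal $e$ with probability $1/e$ and equal $\zeta\in(0,1)$ otherwise. This gives $\liminf_{\delta\to0}\rho(f_\delta)\ge e^{1/e}/(1+\zeta)$, and $\zeta$ is arbitrary.
\end{proof}

For a positive integer $\kappa$, the function $f_\delta^\kappa$ is admissible and has gap $\rho(f_\delta)^\kappa$. So without solvency the gap is unbounded.

Let $f$ be an admissible function of $d$ goods. A {\em bundling} of $f$ is a function $f(b_1(y),\dots,b_d(y))$, where $b_1,\dots,b_d$ are concave admissible functions of any number of goods. A bundling is again admissible. Since $b_l(\E Y)\ge\E b_l(Y)$, its gap is at most $\rho(f)$. Since $b_l(\theta y)\ge\theta b_l(y)$, it is solvent if $f$ is.

\section{The Nonlinear Program}
\label{sec.program}

In this section moneys and supplies are rational. We call a utility function {\em computable} if its values at rational bundles are rational and can be found exactly in polynomial time. The functions $f_\delta$ and their integer powers are computable.

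We use the following result \cite[Section 4.3]{GLS}. Suppose a compact convex set is given by a membership oracle, a ball inside it and a ball containing it. Then one can find a point of the set that maximizes a linear function up to additive error $\eta$, in time polynomial in the encoding length and $\log(1/\eta)$.

\begin{theorem}
\label{thm.alg}
Given a market with computable admissible utilities and a rational $\eps\in(0,1)$, one can find, in time polynomial in the input size and $1/\eps$, an allocation $x$ with
\[ \Phi(x)\ \ge\ \OPT-\sum_{i\in B} m_i\ln\rho(f_i)-3\eps .\]
\end{theorem}

\begin{proof}
We first reserve a small bundle $c=\tau s/n$ for each buyer, where $\tau=2^{-r}$. Let $K_i\ge0$ be the largest integer with $(1+\eps)^{K_i}f_i(c)\le f_i(c+s)$. Both utility values are positive rationals of length polynomial in the input size and $r$, so $K_i$ is polynomial in the input size, $r$ and $1/\eps$. Trying $r=1,2,\dots$, after logarithmically many trials we have $\tau K_i\le1$ for all $i$. Let $K=\sum_iK_i$. If $K=0$, giving $c$ to everyone is within $\eps$ of $\OPT$, so assume $K\ge1$.

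For $1\le k\le K_i$ define
\[ C_{ik}=\{\,y \mid 0\le y\le 2s,\ \ f_i(c+y)\ge(1+\eps)^kf_i(c)\,\} .\]
This set is compact, it is convex by quasiconcavity, and it contains the box $[s,2s]$. Consider the following program in scalars $\lambda_{ik}$ and bundles $z_{ik}$:
\begin{align}
\text{maximize}\quad & \textstyle\sum_{i,k} m_i\,k\,\lambda_{ik} \label{R}\\
\text{subject to}\quad & \forall i,k:\ \ \lambda_{ik}\ge0,\ \ z_{ik}\in\lambda_{ik}C_{ik} \nonumber\\
& \textstyle\forall i:\ \ \sum_k\lambda_{ik}\le1 \nonumber\\
& \textstyle\sum_{i,k}z_{ik}\le(1-\tau)s .\nonumber
\end{align}
Its feasible region is compact and convex, and membership can be tested by evaluating utilities. It contains the box given by $1\le4K\lambda_{ik}\le1.1$ and $1.2s\le4Kz_{ik}\le1.9s$. Hence we can find in polynomial time a feasible $(\lambda,z)$ whose value is within $1$ of the maximum. We output $x_i=c+\sum_kz_{ik}$, which is an allocation.

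The bundle $x_i$ is the mean of a random bundle that equals $c+z_{ik}/\lambda_{ik}$ with probability $\lambda_{ik}$, and $c$ with the remaining probability. Therefore
\begin{equation}
\label{round}
\ln f_i(x_i)\ \ge\ \ln f_i(c)+\ln(1+\eps)\sum_kk\lambda_{ik}-\ln\rho(f_i).
\end{equation}

Let $x^*$ be optimal for (\ref{P}), and let $k_i$ be the largest integer with $(1+\eps)^{k_i}f_i(c)\le f_i(c+x_i^*)$. Then $0\le k_i\le K_i$ and
\[ \OPT\ \le\ \sum_im_i\big(\ln f_i(c)+(k_i+1)\ln(1+\eps)\big). \]
For each $i$ with $k_i\ge1$, give $\lambda_{ik_i}$ the value $1-\tau$ and $z_{ik_i}$ the value $(1-\tau)x_i^*$, and set all other variables to zero. This is feasible for (\ref{R}), with value at least $\sum_im_ik_i-1$. So the solution we found has value at least $\sum_im_ik_i-2$. Summing (\ref{round}) with weights $m_i$ gives the theorem.
\end{proof}

\subsection{The gap is also the hardness threshold}

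We use the following theorem of Guruswami and Lee \cite{GL}. For any fixed integers $Q,k\ge2$ and any fixed $\eps>0$, it is NP-hard to distinguish between two cases for a $Qk$-uniform hypergraph $(V,E)$:

\begin{itemize}
\item {\bf Yes:} $V$ can be colored with $k$ colors so that each edge has at least $Q-1$ vertices of each color.
\item {\bf No:} every set containing at least an $\eps$ fraction of the vertices contains an edge.
\end{itemize}

\begin{theorem}
\label{thm.hard}
Fix a computable admissible function $f$ and a constant $\alpha$ with $1\le\alpha<\rho(f)$. It is NP-hard to find an $\alpha$-optimal allocation in markets whose utilities are computable bundlings of $f$.
\end{theorem}

\begin{proof}
Let $f$ be a function of $d$ goods, and take $y^1,\dots,y^k$, $\bar y$ and $\Gamma$ as in (\ref{witness}). We choose constants in the following order. Choose a rational $\delta>0$ such that $U_0=f((1+2\delta)\bar y)$ satisfies $\Gamma>\alpha U_0$. Choose an integer $Q\ge\max(2,k/\delta)$, and let $S=Qk(1+\delta)$ and $U_1=f((S+\delta)\bar y)\ge U_0$. Choose $\eps>0$ with
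\begin{equation}
\label{sep}
\Gamma>\alpha\,U_0\,(U_1/U_0)^{d\eps}.
\end{equation}
Choose a rational $\eta>0$ with $\eta(1+S\bar y_l)\le\delta\bar y_l$ for $l=1,\dots,d$.

We need a differentiable substitute for the minimum. For $z\in\R_+^D$, with $D\ge1$ arbitrary, let
\[ b(z)\ =\ \min_{\lambda}\Big\{\lambda\cdot z+\eta\Big(\|\lambda\|_2^2-\frac1D\Big)\Big\}+\frac\eta D\sum_{j=1}^Dz_j, \]
where $\lambda$ ranges over probability vectors. The unique minimizer is the Euclidean projection of $-z/(2\eta)$ onto the simplex, which can be found by sorting. So $b$ is computable and continuously differentiable. It is also concave and strictly increasing, $b(0)=0$, and
\begin{equation}
\label{softmin}
\min_jz_j\ \le\ b(z)\ \le\ \min_jz_j+\eta\,(1+\max_jz_j).
\end{equation}

Given a hypergraph $(V,E)$, let $E'$ consist of the edges and all singletons $\{v\}$. The buyers are the vertices, and they have equal money. For each $J\in E'$ and $1\le l\le d$ there is a good $(J,l)$ with supply $S\bar y_l$. The utility of buyer $v$ is $f(b_{v1},\dots,b_{vd})$, where $b_{vl}$ is $b$ applied to her amounts of the goods $(J,l)$ with $v\in J$.

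In the Yes case, let $\chi$ be the coloring. Each color occurs at most $Q+k-1\le Q(1+\delta)$ times in any $J\in E'$. Fix a shift $c$ modulo $k$, and give each buyer $v$ the amount $y_l^{\chi(v)+c}$ of every good $(J,l)$ with $v\in J$. This uses at most $Q(1+\delta)k\bar y_l=S\bar y_l$ of good $(J,l)$. By (\ref{softmin}), buyer $v$ gets utility at least $f(y^{\chi(v)+c})$. Averaging $\Phi$ over the $k$ shifts gives $\OPT\ge\ln\Gamma$.

In the No case, take any allocation. Let $I_l$ be the set of buyers $v$ who hold more than $(1+\delta)\bar y_l$ of every good $(J,l)$ with $v\in J$. If $I_l$ contained an edge $J\in E$, its $Qk$ buyers would exceed the supply of $(J,l)$. Hence at most a $d\eps$ fraction of the buyers lie in $\bigcup_lI_l$. By (\ref{softmin}) and the choice of $\eta$, these buyers have utility at most $U_1$, and all others have utility at most $U_0$. So $\OPT\le\ln U_0+d\eps\ln(U_1/U_0)$.

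By (\ref{sep}), evaluating the utilities of an $\alpha$-optimal allocation distinguishes the two cases.
\end{proof}

Theorems \ref{thm.gap}, \ref{thm.alg} and \ref{thm.hard}, the last applied to $f_\delta$ and to its powers, give the following.

\begin{corollary}
For computable solvent utilities, an $\alpha$-optimal allocation can be found in polynomial time for every constant $\alpha>e^{1/e}$, and finding one is NP-hard for every constant $1\le\alpha<e^{1/e}$. For general computable admissible utilities, it is NP-hard for every constant $\alpha\ge1$.
\end{corollary}

\section{The Welfare Theorems}
\label{sec.welfare}

When all moneys are positive, an optimal solution of (\ref{P}) is Pareto optimal; this is the first welfare theorem of \cite{V}. The second welfare theorem asks that every Pareto optimal allocation be $1$-optimal for some moneys. The gap measures exactly how far this is from being true.

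\begin{theorem}
\label{thm.welfare}
\begin{enumerate}
\item[(a)] If all utilities are admissible and have gap at most $\rho<\infty$, then every Pareto optimal allocation is $\rho$-optimal for some moneys.
\item[(b)] If $f$ is admissible and $1\le\alpha<\rho(f)$, then there is a market in which all buyers have utility $f$ and some Pareto optimal allocation is not $\alpha$-optimal for any moneys.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $u^*$ be the utilities of the given allocation, and let $I=\{i\mid u_i^*>0\}$. This set is nonempty, since an equal split gives everyone positive utility. Let $C$ be the convex hull of the vectors $(\ln f_i(x_i))_{i\in I}$, over all allocations $x$ that give everyone positive utility. If $v\in C$, averaging the corresponding allocations gives each $i\in I$ utility at least $e^{v_i}/\rho$. By Pareto optimality, $C$ is therefore disjoint from the open convex set
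\[ \{\,v \mid v_i>\ln u_i^*+\ln\rho\ \text{ for all } i\in I\,\} .\]
A separating hyperplane has a nonzero, nonnegative normal $m$. Normalize it, and set $m_i=0$ outside $I$. Then $\Phi(x)\le\sum_im_i\ln u_i^*+\ln\rho$ whenever $x$ gives everyone positive utility. Every allocation is a limit of such allocations, so the same bound holds for $\OPT$.

(b) Take $y^1,\dots,y^k$ as in (\ref{witness}), and consider $k$ buyers with utility $f$ and supply $k\bar y$. We claim that the equal split is Pareto optimal. If some allocation Pareto dominated it, a buyer who is strictly better off could pass a little of a useful good to all the others, making everyone strictly better off. By quasiconcavity the average bundle would then have utility above $f(\bar y)$, although it is at most $\bar y$.

For any moneys, the equal split has $\Phi=\ln f(\bar y)$. The $k$ cyclic assignments of $y^1,\dots,y^k$ to the buyers have average value $\ln\Gamma>\ln f(\bar y)+\ln\alpha$.
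\end{proof}

Thus the second welfare theorem holds for a class of admissible utilities iff all of them are log-concave. For solvent utilities it holds up to the factor $e^{1/e}$, and up to no smaller factor.

\subsection{The second welfare theorem fails badly for individual buyers}
\label{sec.ex}

Theorem \ref{thm.welfare} compares geometric means. We now ask whether moneys can be chosen so that an equilibrium is nearly as good as a given Pareto optimum for every buyer.

\begin{theorem}
\label{thm.indiv}
\begin{enumerate}
\item[(a)] If all utilities are solvent and all moneys are equal, then every equilibrium allocation gives each buyer $i$ utility at least $f_i(s)/(en)$.
\item[(b)] For every sufficiently large $n$ there is a market with $n$ buyers, finitely many goods and solvent utilities, together with Pareto optimal utilities $u^*>0$, such that for all moneys and every equilibrium allocation $x$, some buyer $i$ has
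\[ f_i(x_i)\ \le\ \frac{1200\ln^4n}{n}\,u_i^* .\]
Moreover, $(1-1/\ln n)F_i\le f_i\le F_i$ for some concave functions $F_i$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Scale all bundles of an equilibrium allocation $x$ by $1-1/n$, and give an additional $s/n$ to buyer $i$. By solvency, every other buyer keeps at least a $1-1/n$ fraction of her utility, and buyer $i$ gets at least $f_i(s)/n$. Since $x$ is optimal, $f_i(x_i)\ge(1-1/n)^{n-1}f_i(s)/n\ge f_i(s)/(en)$.
\end{proof}

For part (b) we first build a problem in which the buyers jointly choose a lottery over plans, and then turn it into a market. Each plan excludes one buyer. The plans form a grid of spacing $h$, and near any point there is a plan that excludes any prescribed buyer. Rounding to the grid costs only $O(h^2)$, whereas the cost of mixing different plans in comparable proportions is of first order in $h$. As a result, an optimal lottery puts almost all its weight on one plan, whatever the moneys are.

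Assume throughout that $n$ is sufficiently large, and set
\[ L=\ln n,\qquad q=1+\frac1L,\qquad d=\lceil\log_2n\rceil,\qquad D=d+1,\qquad h=\frac{100L^2}{n},\qquad \sigma=Lh .\]
Divide the buyers into groups $B_0,\dots,B_d$, each of size at least $N=\lfloor n/D\rfloor$. A {\em plan} is an integer vector $a=(a_0,\dots,a_d)$ with $a_0=0$ and all $|a_j|\le n$. Define
\[ w_j(a)=\frac{e^{ha_j}}{\sum_{l=0}^d e^{ha_l}},\qquad z_j(a)=w_j(a)^{1/q} .\]
Then $w_j(a)\le z_j(a)\le1$. If all entries of $a$ are $0$ or $1$, then $z_j(a)\ge1/(2D)$ for all $j$.

Fix a surjection $\pi:\{0,1\}^d\to B$. Plan $a$ {\em excludes} the buyer $\pi(a_1\bmod2,\dots,a_d\bmod2)$. For $i\in B_j$, let $v_i(a)=0$ if $a$ excludes $i$, and $v_i(a)=z_j(a)$ otherwise.

For real $\ell$ and $v\ge0$, let $\psi_\ell(v)=v$ if $v\ge\ell$, and $\psi_\ell(v)=(1-1/L)v$ if $v<\ell$. For a lottery $t$ over plans and a nonnegative function $v$ on plans, define
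\[ H_t(v)\ =\ \max\{\,\ell\ge0 \mid \E_{a\sim t}\,\psi_\ell(v(a))\ge\ell\,\} .\]
The maximum exists because $\psi_\ell(v)$ is nonincreasing and left-continuous in $\ell$. The quantity $H_t(v)$ is nondecreasing in $v$, and for every plan $a$,
\begin{equation}
\label{Hbounds}
t_a\,v(a)\ \le\ H_t(v)\ \le\ \E_t\,v .
\end{equation}
Buyer $i$ values the lottery $t$ at $H_t(v_i)$. Write $\Phi_0(t)=\sum_im_i\ln H_t(v_i)$.

\begin{lemma}
\label{lem.plans}
There is $c_n>0$ such that for all moneys $m$ there is a lottery $t^\circ$ with the following two properties. First, $H_{t^\circ}(v_i)\ge c_n$ for all $i$. Second, every lottery $t$ with $\Phi_0(t)\ge\Phi_0(t^\circ)-h^2$ has $H_t(v_i)<\sigma$ for some $i$.
\end{lemma}

\begin{proof}
Let $M_j$ be the total money of group $B_j$, and let $M_*=\min_jM_j$. Some buyer $k$ has $m_k\le M_*/N$. We use the convention $0\ln0=0$.

\medskip\noindent{\em The lottery $t^\circ$.}
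Let $M_j'=M_j+h^2/D$. Choose a plan $a$ that excludes $k$ and for which all the numbers
\[ \xi_j=ha_j-\ln(M_j'/M_0') \]
lie in $[-h,h]$. This is possible because excluding $k$ only prescribes the parities of $a_1,\dots,a_d$, and because $|\ln(M_j'/M_0')|\le\ln(2D/h^2)\le2L\le h(n-1)$. We have $w_j(a)=M_j'e^{\xi_j}/Z$, where
\[ Z=\sum_jM_j'e^{\xi_j}\ \le\ 1+\sum_jM_j\xi_j+3h^2 ;\]
here we used $e^{\xi_j}\le1+\xi_j+h^2\le2$. Since $\ln Z\le Z-1$, it follows that
\[ \sum_jM_j\ln w_j(a)\ \ge\ \sum_jM_j\ln M_j-3h^2 .\]

Let $a'$ be a plan with entries in $\{0,1\}$ that does not exclude $k$. Let $t^\circ$ choose $a$ with probability $1-h^2$ and $a'$ with probability $h^2$. By (\ref{Hbounds}), each buyer $i\ne k$ in $B_j$ gets at least $(1-h^2)z_j(a)$, and buyer $k$ gets at least $h^2/(2D)\ge n^{-2}$. There are finitely many plans, so this proves the first property. Since $z_j(a)\le1$, it also gives
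\begin{equation}
\label{bench}
\Phi_0(t^\circ)\ \ge\ \frac1q\sum_jM_j\ln M_j-5h^2-\frac{2LM_*}{N}.
\end{equation}

\medskip\noindent{\em A good lottery wastes little.}
Suppose, for a contradiction, that $\Phi_0(t)\ge\Phi_0(t^\circ)-h^2$ and $H_t(v_i)\ge\sigma$ for all $i$. Let
\[ X_j=H_t(z_j)^q,\qquad \mu=\min_jX_j,\qquad \omega=1-\sum_jX_j .\]
For $i\in B_j$ we have $H_t(z_j)\ge H_t(v_i)$. Hence $\Phi_0(t)\le\frac1q\sum_jM_j\ln X_j$, and $\mu\ge\sigma^q\ge\sigma/e$, the last step because $\sigma\ge1/n$. By (\ref{Hbounds}) and Jensen's inequality, $X_j\le\E_tw_j$, so $\omega\ge0$. From (\ref{bench}) and $q\le2$ we get
\begin{equation}
\label{KL}
\omega+\sum_j\Big(M_j\ln\frac{M_j}{X_j}-M_j+X_j\Big)\ =\ \sum_jM_j\ln\frac{M_j}{X_j}\ \le\ 12h^2+\frac{4LM_*}{N}.
\end{equation}
Each term in parentheses is nonnegative.

Suppose that $M_*\ge8\mu$. Since $8>e^2$, the term with $X_j=\mu$ is at least $M_j\ge M_*$. As $4L/N\le1/2$, (\ref{KL}) then gives $M_*\le24h^2<8\sigma/e\le8\mu$, which is impossible. So $M_*<8\mu$, and (\ref{KL}) gives
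\begin{equation}
\label{waste}
\frac\omega\mu\ \le\ \frac{12eh^2}{\sigma}+\frac{32L}{N}\ =\ \Big(\frac{32}{\ln2}+o(1)\Big)\frac{L^2}{n}\ <\ \frac h2 .
\end{equation}

\medskip\noindent{\em A lottery that wastes little is concentrated on one plan.}
For every $z\ge0$,
\begin{equation}
\label{point}
z^q\ \ge\ 1+q\,(\psi_1(z)-1)+\frac{\one[z<1]}{2L}.
\end{equation}
For $z\ge1$ this follows from convexity. On $(0,1]$ the second derivative of $z^q$ is at least $q/L$, so for $z<1$,
\[ z^q\ \ge\ 1+q(z-1)+\frac{q}{2L}(1-z)^2\ =\ 1+q\,(\psi_1(z)-1)+\frac{q}{2L}(1+z^2). \]
Apply (\ref{point}) to the random variable $z=z_j/H_t(z_j)$. By the definition of $H_t$ we have $\E_t\psi_1(z)\ge1$, and so
\[ \E_tw_j-X_j\ \ge\ \frac{X_j}{2L}\,\Pr_t[w_j<X_j] .\]
The left sides sum to $\omega$. By (\ref{waste}), the probability that $w_j<X_j$ for some $j$ is at most $2L\omega/\mu<Lh=\sigma<1$.

Now consider any plan with $w_j\ge X_j$ for all $j$. Since $\sum_jw_j=1$, it has $X_j\le w_j\le X_j+\omega<(1+h/2)X_j$ for all $j$. So $ha_j=\ln(w_j/w_0)$ differs from $\ln(X_j/X_0)$ by less than $h/2$. This determines every $a_j$, so there is at most one such plan. Hence a single plan has probability greater than $1-\sigma$. The buyer $i$ whom it excludes has $H_t(v_i)\le\E_tv_i<\sigma$, a contradiction.
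\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.indiv}(b)]
We first represent lotteries by private goods, and then make the utilities admissible.

\medskip\noindent{\em The goods.}
For each map $\phi$ from plans to buyers there is one good, with unit supply. For real $\ell$ and a bundle $y$, define
\[ \Psi_i(\ell,y)=\max\Big\{\sum_a\lambda_a\psi_\ell(v_i(a))\ \Big|\ \lambda\ge0,\ \ \forall\phi:\sum_{a:\,\phi(a)=i}\lambda_a\le y_\phi\Big\} .\]
This linear program is bounded because of the constant map $\phi\equiv i$. In $\ell$, the function $\Psi_i$ is a nonincreasing, left-continuous step function, with steps only at the finitely many values of $v_i$. In $y$, it is piecewise linear, concave and nondecreasing, and it vanishes at $0$. For all $\ell$ and $\ell'$,
\begin{equation}
\label{ratio}
\Psi_i(\ell,y)\ \ge\ (1-1/L)\,\Psi_i(\ell',y).
\end{equation}
Let $\hat f_i(y)=\max\{\ell\ge0\mid\Psi_i(\ell,y)\ge\ell\}$. Lotteries and allocations correspond as follows.

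\begin{enumerate}
\item For each lottery $t$ there is an allocation $x$ with $\hat f_i(x_i)\ge H_t(v_i)$ for all $i$. Indeed, take $x_{i\phi}=\sum_{a:\,\phi(a)=i}t_a$. Then $\lambda=t$ is feasible for every buyer.

\item For each allocation $x$ there is a lottery $t$ with $H_t(v_i)\ge\hat f_i(x_i)$ for all $i$. Indeed, let $\lambda^i$ attain $\Psi_i(\hat f_i(x_i),x_i)$, and let $\phi(a)$ be a buyer $i$ maximizing $\lambda^i_a$. Then $\sum_a\max_i\lambda_a^i\le\sum_ix_{i\phi}\le1$. So some lottery $t$ satisfies $t\ge\lambda^i$ for all $i$.
\end{enumerate}

\noindent{\em Smoothing.}
Let $\gamma>0$ be small. Let $(\zeta_0,\zeta)$ be a random vector with a smooth density supported in $[\gamma,2\gamma]^{1+g}$, and define
\[ \Psi_i'(\ell,y)=\gamma+\E\,\Psi_i(\ell+\zeta_0,y+\zeta),\qquad \Lambda(y)=\frac1\gamma\sum_\phi y_\phi,\qquad \Psi_i''=\frac{\Lambda\Psi_i'}{\Lambda+\Psi_i'} .\]
On $\alpha\ge0$, $\beta>0$, the function $\alpha\beta/(\alpha+\beta)$ is concave, homogeneous of degree one, nondecreasing in $\beta$ and strictly increasing in $\alpha$. Hence $\Psi_i''$ is smooth, nonincreasing in $\ell$, concave and strictly increasing in $y$, and zero at $y=0$. It also satisfies (\ref{ratio}).

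Define $f_i(y)$ to be the unique solution $\ell$ of $\Psi_i''(\ell,y)=\ell$. It is strictly increasing, it vanishes at $0$, and it is smooth by the implicit function theorem. We have $f_i(y)\ge\ell$ iff $\Psi_i''(\ell,y)\ge\ell$, so $f_i$ is quasiconcave. It is solvent, because for $\ell=f_i(y)$ and $\theta\in[0,1]$,
\[ \Psi_i''(\theta\ell,\theta y)\ \ge\ \theta\,\Psi_i''(\theta\ell,y)\ \ge\ \theta\,\Psi_i''(\ell,y)\ =\ \theta\ell .\]
By (\ref{ratio}), the concave function $F_i=\Psi_i''(0,\cdot)$ satisfies $(1-1/L)F_i\le f_i\le F_i$.

From here on, $y\in[0,1]^g$ and the implied constants depend only on $n$. Since $\Psi_i$ is Lipschitz in $y$, uniformly in $\ell$,
\[ \Psi_i(\ell+2\gamma,y)\ \le\ \Psi_i'(\ell,y)\ \le\ \Psi_i(\ell,y)+O(\gamma)\ =\ O(\gamma\Lambda+\gamma). \]
The difference $\Psi_i'-\Psi_i''=(\Psi_i')^2/(\Lambda+\Psi_i')$ is nonnegative. If $\Lambda\le1$, it is at most $\Psi_i'=O(\gamma)$. If $\Lambda>1$, it is $O(\gamma^2\Lambda)=O(\gamma)$. Therefore
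\[ \Psi_i(\ell+2\gamma,y)-O(\gamma)\ \le\ \Psi_i''(\ell,y)\ \le\ \Psi_i(\ell,y)+O(\gamma). \]
Since $\Psi_i$ is nonincreasing in $\ell$, putting $\ell=f_i(y)$ gives $|f_i(y)-\hat f_i(y)|=O(\gamma)$.

\medskip\noindent{\em Equilibria.}
Take any moneys and any equilibrium allocation $x$ for the utilities $f_i$. Suppose that $f_i(x_i)\ge2\sigma$ for all $i$. Let $t$ be the lottery obtained from $x$, and let $x^\circ$ be the allocation obtained from the lottery $t^\circ$ of Lemma \ref{lem.plans}. Then $H_t(v_i)\ge f_i(x_i)-O(\gamma)$ and $f_i(x_i^\circ)\ge H_{t^\circ}(v_i)-O(\gamma)$. Using the lower bounds $2\sigma$ and $c_n$ to pass to logarithms,
\[ \Phi_0(t)\ \ge\ \Phi(x)-O(\gamma)\ \ge\ \Phi(x^\circ)-O(\gamma)\ \ge\ \Phi_0(t^\circ)-O(\gamma). \]
For $\gamma$ small enough, depending only on $n$, we get $\Phi_0(t)\ge\Phi_0(t^\circ)-h^2$ and $H_t(v_i)\ge\sigma$ for all $i$. This contradicts Lemma \ref{lem.plans}. So some buyer has $f_i(x_i)<2\sigma=200L^3/n$.

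\medskip\noindent{\em The Pareto optimum.}
Take two plans with entries in $\{0,1\}$ that exclude different buyers, and choose each with probability $1/2$. By (\ref{Hbounds}), every buyer gets at least $1/(4D)>1/(6L)$. So for small $\gamma$, some allocation gives every buyer utility at least $1/(6L)$. By compactness it is weakly dominated by a Pareto optimal allocation; let $u^*$ be the utilities of the latter. Then $200L^3/n\le(1200L^4/n)\,u_i^*$ for all $i$, which completes the proof.
\end{proof}

\begin{thebibliography}{KMTV11}

\bibitem[AD54]{AD} K. Arrow and G. Debreu. Existence of an equilibrium for a competitive economy. {\em Econometrica}, 22:265--290, 1954.

\bibitem[AE76]{AE} J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. {\em Mathematics of Operations Research}, 1:225--245, 1976.

\bibitem[BKV18]{BKV} S. Barman, S. K. Krishnamurthy, and R. Vaish. Finding fair and efficient allocations. In {\em ACM EC}, 2018.

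\bibitem[Core26]{Core} Approximating the core: Algorithms, hardness, and applications to pluralistic alignment. arXiv:2612.10875, 2026.

\bibitem[CT09]{CT} X. Chen and S.-H. Teng. Spending is not easier than trading: On the computational equivalence of Fisher and Arrow-Debreu equilibria. In {\em ISAAC}, 2009.

\bibitem[Fri73]{Fr} J. W. Friedman. Concavity of production functions and non-increasing returns to scale. {\em Econometrica}, 41:981--984, 1973.

\bibitem[GL15]{GL} V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. In {\em SODA}, 2015. Also ECCC TR14-043.

\bibitem[GLS88]{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. {\em Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GTV25]{GTV} J. Garg, Y. Tao, and L. A. V\'egh. Approximating competitive equilibrium by Nash welfare. In {\em SODA}, 2025. arXiv:2402.09994.

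\bibitem[GV11]{GV} G. Goel and V. V. Vazirani. A perfect price discrimination market model with production, and a rational convex program for it. {\em Mathematics of Operations Research}, 36:762--782, 2011.

\bibitem[KMTV11]{KMTV} A. Kumar, R. Manokaran, M. Tulsiani, and N. K. Vishnoi. On LP-based approximability for strict CSPs. In {\em SODA}, 2011.

\bibitem[Rag08]{Rag} P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In {\em STOC}, 2008.

\bibitem[UB14]{UB} M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. arXiv:1410.4158, 2014.

\bibitem[Vaz10]{V} V. V. Vazirani. Non-separable, quasiconcave utilities are easy -- in a perfect price discrimination market model. arXiv:1010.4281, 2010.

\bibitem[Vis26]{Vis} V. Viswanathan. A better-than-$e^{1/e}$ approximation algorithm for Nash social welfare under additive valuations. arXiv:2607.13340, 2026.

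\bibitem[VY11]{VY} V. V. Vazirani and M. Yannakakis. Market equilibrium under separable, piecewise-linear, concave utilities. {\em Journal of the ACM}, 58(3), 2011.

\end{thebibliography}

\end{document}
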